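\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{How Many On-Policy Evaluations Determine the Optimal Gain of a Generic Stochastic Linear Quadratic Problem with Regime Switching?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies infinite-horizon stochastic linear quadratic control with $n$ states, $r$ inputs, $M\ge2$ regimes, one Brownian motion and known positive definite weights. The dynamics are unknown. The learner sees only the exact value matrices of $m$ stabilizing gains, with no probing signal and no trajectories. For almost every system and almost every choice of gains, we find a threshold at
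\[
\mu=4+\frac{4(r-1)}{n+1}+\frac{2(M-2)}{n(n+1)}.
\]
If $m<\mu$, the data allow a continuum of optimal gains, and they do not determine even one policy improvement step. If $m\ge\mu$, finitely many optimal gains remain. If $m\ge\mu+1$, the optimal gain and the Q-matrices of all stabilizing gains are unique. Thus, with one input and two regimes, three evaluations generically fail and five suffice in every state dimension. For known diffusion coefficients we find the exact generic threshold for uniqueness and attain it by linear regression. We also prove lower bounds for gains chosen by the learner.
\end{abstract}

\noindent{\bf Key words:} On-policy evaluation, Q-learning, Identifiability, LQ problems with regime switching.

\section{Introduction}

Linear systems whose coefficients follow a Markov chain describe plants and markets that change mode abruptly. When the coefficients are known, the associated linear quadratic (LQ) problem reduces to coupled Riccati equations \cite{LZR}, which can be solved by a version of Kleinman's iteration \cite{Kle}. When they are unknown, the simplest experiment is to run a stabilizing feedback and record its expected total cost from each initial state and regime. We call this an on-policy evaluation.

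Zhang, Li, Li and Xu \cite{ZLLX} observed that such whole-horizon costs give the value matrix of each regime separately. Their on-policy Q-learning algorithm makes one policy improvement after each evaluation. In a revised version \cite{ZLLX2}, they note that a single feedback cannot identify the Q-matrices. They therefore add a probing signal, in the tradition of \cite{BYB,JJ}, or use several behavior policies, and they regress on trajectory data under rank conditions. This leaves a question about the original experiment. If one evaluation is too few, how many are enough?

Several lines of work come close. Derivative-free methods \cite{FGKM,MZSJ} learn from costs, but their bounds on the number of evaluated gains grow with the dimension and the accuracy. Sontag \cite{Son} showed that $2p+1$ generic experiments suffice for an analytic model with $p$ parameters; here $p$ is of order $Mn(n+r)+M^2$. Van Waarde et al.\ \cite{vW} showed that discrete-time input--state data which determine the LQ regulator essentially determine the system. Dettling et al.\ \cite{Det} and Salehkaleybar \cite{Sal} studied when a drift matrix supported on a graph can be recovered from Lyapunov equations. Letcher et al.\ \cite{Let} recovered finite Markov decision processes from the Q-values of several rewards, and gave examples where one reward fails even if all policies are evaluated. To our knowledge, the number of evaluations needed in LQ control has not been determined.

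We answer the question for exact evaluations, known positive definite weights and $M\ge2$ regimes. Our contributions are as follows.
\begin{enumerate}[label=(\arabic*)]
\item For almost all systems and gains, the optimal gain is determined up to finitely many candidates if and only if $m\ge\mu$, and uniquely if $m\ge\mu+1$ (Theorem \ref{main}). In particular, ten generic evaluations suffice whenever $r\le n$ and $M\le n(n+1)/2$.
\item The same threshold governs a single policy improvement. From generic data of this kind, the first step of policy iteration is as hard to obtain as its limit.
\item If the diffusion coefficients are known, for instance zero, the exact generic threshold for uniqueness is
\[
\mu_0=2+\frac{2(r-1)}{n+1}+\frac{2(M-1)}{n(n+1)},
\]
and an explicit algorithm attains it (Theorem \ref{known}).
\item For every system and every choice of gains, at least $1+2r/(n+1)$ evaluations are necessary. Moreover, no adaptive rule determines the Q-matrices as functions of the value matrices, on an open set of systems, with fewer than $\mu$ evaluations (Theorem \ref{chosen}).
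\end{enumerate}

Counting unknowns and equations suggests the number $\mu$. The difficulty is to prove that the equations are independent, because their coefficients are the value matrices, which the learner cannot prescribe. We use a second regime to produce suitable value matrices in the first, and then degenerate the Jacobian to a combinatorial balancing problem.

Section \ref{s2} formulates the problem. Section \ref{s3} proves the results. Section \ref{s4} gives an example, and Section \ref{s5} concludes.

\section{Notation and Formulation}\label{s2}

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices, of dimension $s=n(n+1)/2$. Write $\He(Y)=Y+Y^\top$, $E=[I_n\ \,0]\in\R^{n\times(n+r)}$, and $T(K)=[I_n\ \,K^\top]^\top$ for $K\in\R^{r\times n}$. The unit vectors are $e_a$, and $\circ$ is the entrywise product.

Let $\alpha$ be a Markov chain on $\mathcal M=\{1,\dots,M\}$, $M\ge2$, with generator $\Pi=(\pi_{kj})$, and let $W$ be an independent scalar Brownian motion. The state $X\in\R^n$ and the control $u\in\R^r$, where $n,r\ge1$, satisfy
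\[
dX=(A_{\alpha_t}X+B_{\alpha_t}u)\,dt+(C_{\alpha_t}X+D_{\alpha_t}u)\,dW .
\]
The cost is
\[
\mathbb E\int_0^\infty\big(X^\top N_{\alpha_t}X+2u^\top S_{\alpha_t}X+u^\top R_{\alpha_t}u\big)\,dt .
\]
The weights are fixed and known, with $R_k>0$ and $N_k-S_k^\top R_k^{-1}S_k>0$. Hence
\[
\Lambda_k(K):=N_k+\He(K^\top S_k)+K^\top R_kK>0 .
\]

Put $F_k=[A_k\ B_k]$ and $G_k=[C_k\ D_k]$. A \emph{system} is a tuple $\theta=(\theta_k)_{k\in\mathcal M}$, where $\theta_k=(F_k,G_k,(\pi_{kj})_{j\ne k})$ and $\pi_{kj}\ge0$ for $j\ne k$. For $P\in(\mathcal S^n)^M$, define
\begin{align}
\mathcal H^\theta_k(P)&=\He(E^\top P_kF_k)+G_k^\top P_kG_k+\sum_{j\ne k}\pi_{kj}E^\top(P_j-P_k)E,\notag\\
\mathcal K^\theta_k(P)&=-(R_k+D_k^\top P_kD_k)^{-1}(B_k^\top P_k+D_k^\top P_kC_k+S_k).\label{imp}
\end{align}
The Q-matrix of \cite{ZLLX} is $\mathcal H^\theta_k(P)+E^\top P_kE$ plus the matrix of weights. A gain $K=(K_k)_{k\in\mathcal M}$ is a \emph{stabilizer} if $u=K_{\alpha_t}X$ gives $\mathbb E|X(t)|^2\to0$ from every initial state and regime. Its Lyapunov equations are
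\begin{equation}\label{lyap}
T(K_k)^\top\mathcal H_k^\theta(P)\,T(K_k)+\Lambda_k(K_k)=0,\qquad k\in\mathcal M .
\end{equation}
We use the following standard facts; see \cite{LZR} and \cite[Section 2 and Theorem 3.2]{ZLLX}.

\begin{lemma}\label{std}
{\rm(i)} A gain $K$ is a stabilizer if and only if \eqref{lyap} has a solution with all $P_k>0$. In that case \eqref{lyap} is a nonsingular linear system for $P$. Its solution $P^\theta(K)$, called the value of $K$, gives the cost $x^\top P^\theta_k(K)x$ from $(x,k)$.

{\rm(ii)} If a stabilizer exists, exactly one stabilizer $K^*$ satisfies $K^*=\mathcal K^\theta(P^\theta(K^*))$. It is optimal, and $P^*=P^\theta(K^*)$ solves the coupled Riccati equations.
\end{lemma}

Thus $P^\theta(K)$ is rational in $(\theta,K)$. The derivative of the Riccati equations at $P^*$ is the linear part of \eqref{lyap} at $K^*$. By the implicit function theorem, $P^*$ and $K^*$ are analytic in $\theta$, also where some rates vanish.

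\begin{definition}
Let $\mathcal A_m$ be the set of tuples $(\theta,K^1,\dots,K^m)$ in which every $K^i$ is a stabilizer of $\theta$. The data are the pairs $(K^i,P^i)$, where $P^i=P^\theta(K^i)$. A system $\theta'$ is consistent if every $K^i$ stabilizes it and has value $P^i$. The improved gain is $K^+=\mathcal K^\theta(P^\theta(K^1))$.
\end{definition}

\noindent{\bf Problem (OE).} For which $m$ do all consistent systems have the same optimal gain $K^*$, or the same improved gain $K^+$?
\medskip

By Lemma \ref{std}, $\theta'$ is consistent exactly when it satisfies \eqref{lyap} for all the pairs $(K^i,P^i)$. The equations with index $k$ involve only $\theta'_k$. ``Almost every'' refers to Lebesgue measure. By Fubini's theorem, our generic results cover gains drawn independently from any density near a known stabilizer, however concentrated.

Call $\theta$ and $\theta'$ \emph{equivalent} if $\mathcal H^\theta=\mathcal H^{\theta'}$. Equivalent systems have the same stabilizers, values, Q-matrices, improved gains and optimal gain. The next lemma describes this ambiguity, which is familiar for Lindblad generators.

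\begin{lemma}\label{gauge}
Two systems are equivalent if and only if $\Pi'=\Pi$ and, for each $k$, there is $c_k\in\R$ such that
\[
G_k'=\pm(G_k+c_kE),\qquad F_k'=F_k-c_kG_k-\tfrac12c_k^2E .
\]
\end{lemma}
\begin{proof}
Sufficiency follows by expansion. Conversely, the terms in $P_j$, $j\ne k$, give $\Pi'=\Pi$. Take $P_k=vv^\top$ and evaluate the quadratic forms at $w=(\Omega v,u)$, with $\Omega$ skew. This gives the polynomial identity $(v^\top G_k'w)^2=(v^\top G_kw)^2$ in $(v,\Omega,u)$. So, for one fixed sign, $v^\top(G_k'\mp G_k)(x,u)=0$ whenever $v\perp x$. Hence $G_k'\mp G_k$ is a multiple of $E$. After the stated transformation we may assume $G'_k=G_k$. Then $(v^\top Ew)\,v^\top(F_k'-F_k)w=0$ for all $v,w$, so $F_k'=F_k$.
\end{proof}

Each regime therefore has $q=2n(n+r)+M-2$ effective parameters, and $\mu=q/s$.

\section{The number of evaluations for Problem (OE)}\label{s3}

We first prove a rank lemma for a single regime with prescribed value matrices. We then transfer it to actual systems and derive the thresholds.

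\subsection{A Maximal Rank Lemma}

Let $G\in\R^{n\times(n+r)}$ and $\Gamma\in\mathcal S^n$. For each \emph{test} $i=1,\dots,m$, take $Z_i\in\R^{r\times n}$ and $d_i\in(0,\infty)^n$. Put $T_i=T(Z_i)$ and $V_i=\diag(d_i)\Gamma\diag(d_i)$. For $\dot F=[\dot A\ \dot B]$ and $\dot G=[\dot C\ \dot D]$, define
\[
\mathcal L(\dot F,\dot G)=\Big(\He\big(V_i\dot FT_i+T_i^\top G^\top V_i\dot GT_i\big)\Big)_{i\le m}\in(\mathcal S^n)^m .
\]
We write $z_{ib}$ for column $b$ of $Z_i$, and $\dot B_a,\dot D_a$ for rows.

We also need a tournament on $\{1,\dots,n\}$. In a pair $a<b$, the \emph{winner} is $a$ if the two have the same parity, and $b$ otherwise. Index $a$ wins
\begin{equation}\label{tour}
h_a=\lfloor(n-a)/2\rfloor+\lfloor a/2\rfloor
\end{equation}
pairs. For odd $n$, $h_a$ is constant. For even $n$, it equals $n/2-1$ at odd $a$ and $n/2$ at even $a$.

\begin{lemma}\label{rank}
For all $n,r,m\ge1$ there are $G$, $Z_i$, $d_i$ and $c\in\R^n$ such that, with $\Gamma_{ab}=(1+\frac12(c_a-c_b)^2)^{-1}$,
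\[
\rank\mathcal L\ge\min\{ms,\ 2n(n+r)-1\}.
\]
For $n\ge2$, one can take $G=[C\ \,0]$.
\end{lemma}
\begin{proof}
For $n=1$, take $G=[0\ \,e_1^\top]$. Up to nonzero factors, $\mathcal L$ evaluates the polynomial $\dot A+\dot Bz+z_1(\dot C+\dot Dz)$ at $m$ points of $\R^r$. These polynomials form a space of dimension $2r+1$, so generic points give the claim.

The cases $m\le3$ follow from $m=4$. Indeed, for $m=4$ the cokernel has dimension at most one. If it is nonzero, delete a test in which its generator is nonzero. The remaining map is onto, and stays onto when more tests are deleted. So let $n\ge2$ and $m\ge4$. We pass to successive limits after invertible row and column operations; a limit cannot increase the rank.

\medskip\noindent\emph{Step 1: nearly diagonal values.}
Let $\sigma$ be a permutation without fixed points, and put $Ce_a=e_{\sigma a}$. Take $c_a=a/\sqrt\eta$. Then $\Gamma=I+\eta\gamma+O(\eta^2)$, where $\gamma_{aa}=0$ and $\gamma_{ab}=2/(a-b)^2$. Put $p_{ia}=d_{ia}^2$ and $x^i_{ab}=\gamma_{ab}d_{ia}d_{ib}$. Choose the $d_i$ generically, so that all minors of $(p_{ia})$ are nonzero.

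Substitute
\[
\dot C=C'+\eta^{-1}\diag(\lambda),\qquad \dot A=A'-\eta^{-1}\diag(\lambda)\,C,
\]
where $C'$ has zero diagonal. The contribution of $\lambda$ is $\eta^{-1}\He(C^\top[V_i,\diag(\lambda)])$. As $\eta\to0$, component $(a,b)$ of test $i$ tends to
\begin{equation}\label{eq}
\begin{aligned}
&p_{ia}A'_{ab}+p_{ib}A'_{ba}+p_{i,\sigma a}C'_{\sigma a,b}+p_{i,\sigma b}C'_{\sigma b,a}\\
&\qquad+x^i_{\sigma a,b}(\lambda_b-\lambda_{\sigma a})+x^i_{\sigma b,a}(\lambda_a-\lambda_{\sigma b})+y_{ia}z_{ib}+y_{ib}z_{ia},
\end{aligned}
\end{equation}
where $y_{ia}=p_{ia}\dot B_a+p_{i,\sigma a}\dot D_{\sigma a}$. We regard \eqref{eq} as $m$ homogeneous equations for each pair $a\le b$. Each unknown in $A',C'$ occurs in only one pair. The pair $\{a,b\}$ has
\[
\nu_{ab}=|\{a,b,\sigma a,\sigma b\}|
\]
such unknowns, and any $\nu_{ab}$ of its equations can be solved for them.

\medskip\noindent\emph{Step 2: reduction to a balancing problem.}
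Set some columns $z_{ib}$ to zero. Call the others \emph{entries} of index $b$, and write them as $z_{ib}=t^{w_{ib}}\kappa_{ib}$ with distinct weights $w_{ib}$. In each cycle of $\sigma$, one \emph{special} index has $m-2$ entries. Every other index has $m-3$. The weight of an equation is the largest weight of an entry in it, or $-\infty$ if there is none.

We select pivot equations. For a nonspecial $a$, take the three equations of $\{a,a\}$ without entries. Their coefficient rows are proportional to
\[
(d_{ia}^2,\ d_{i,\sigma a}^2,\ \gamma_{a,\sigma a}d_{ia}d_{i,\sigma a}).
\]
By the Vandermonde determinant, they force $A'_{aa}=C'_{\sigma a,a}=0$ and $\lambda_a=\lambda_{\sigma a}$. For a special $a$, take the two such equations. For $a<b$, take the $\nu_{ab}$ lightest equations. If $\sigma$ is a single cycle, these are $2n^2-1$ independent equations. They force $\lambda$ to be constant, and they express $A',C'$ through $\dot B,\dot D$.

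Call the other equations \emph{survivors}. Each contains an entry and is heavier than the pivots of its pair. Substitute for $A',C'$ in a survivor of weight $w$, divide by $t^w$, and let $t\to\infty$. If its heaviest entry is $z_{ib}$, the limit is
\[
y_{ia}\kappa_{ib}=0 .
\]
We say that $a$ \emph{receives} this entry. In particular, each index receives all its own entries. Let $g_a$ be the number of entries received by $a$, so that $\sum_ag_a=ms-2n^2+1$. Suppose that
\begin{enumerate}[label=(B\arabic*)]
\item the numbers $g_a$ differ by at most one;
\item no $a$ receives more than $\lceil g_a/2\rceil$ entries from one test.
\end{enumerate}
By (B2), the entries received by $a$ can be grouped in couples from different tests, followed by at most one single entry. For $j\le r$, set the vectors $\kappa$ of the $j$th group equal to $e_j$. Since the vectors $(p_{ia},p_{i,\sigma a})$ are pairwise independent, the equations received by $a$ then have rank $\min\{g_a,2r\}$ in $(\dot B_a,\dot D_{\sigma a})$. For generic $\kappa$ this holds for all $a$ at once. By (B1), the total rank is
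\[
2n^2-1+\min\Big\{\sum_ag_a,\ 2nr\Big\}=\min\{ms,\ 2n(n+r)-1\}.
\]
It remains to place the entries so that (B1) and (B2) hold.

\medskip\noindent\emph{Step 3: all cases except $m=5$, $n\ge4$.}
Let $\sigma a=a+1\pmod n$ and let $n$ be special. For $n\ge3$, a pair $a<b$ has $m-4$ ordinary survivors. If $a,b$ are neighbors in the cycle, it has one more, its lightest, which we call the \emph{bonus}.

A \emph{layer} consists of one entry per index. It is \emph{rising} or \emph{falling} according as its weights increase or decrease with the index. It is \emph{plain} if it lies in one test, and \emph{split} if odd and even indices use two different tests. Different layers use different tests, and every entry of a layer is heavier than those of the layers listed after it. The additional entry of index $n$ is the lightest of all and has its own test.

\begin{itemize}
\item $m=4$. Use one split rising layer. For $n\ge3$, each bonus goes to the smaller index, so $g=(3,2,\dots,2)$. For $n=2$, $g=(2,3)$. Every index receives from at least two tests.

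\item $m=5$, $n\le3$. For $n=2$, put the five entries in five tests. Give the two heaviest to index $2$ and the next to index $1$. Then $g=(4,4)$. For $n=3$, use a layer spread over three tests and then a plain layer. Then $g=(4,4,5)$. In both cases no index receives twice from one test.

\item $m=6$, $n\ge4$. Use a split falling layer and two plain rising layers. Each pair gives one ordinary survivor to each member, and each bonus goes to the smaller index. Thus $g_a=n+3+\mathbf 1_{a=1}$.

\item $m=7$, $n\ge4$. Use a split rising layer, a split falling layer and two plain rising layers. If $a<b$ have the same parity, the ordinary survivors go to $a,b,a$. Otherwise they go to $a,b,b$. Each bonus goes to $a$. Thus $g_a=n+4+h_a+\mathbf 1_{a=1}$, and (B1) follows from \eqref{tour}.
\end{itemize}
In the last two cases, the entries that $a$ receives from one test belong to a single parity class, apart from bonuses. Their number is at most $\lceil n/2\rceil+1+\mathbf 1_{a=1}\le\lceil g_a/2\rceil$, which gives (B2).

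To pass from $m$ to $m+2$, add a plain rising and a plain falling layer, heavier than all the others. Each $g_a$ increases by $n+1$, with at most $n$ entries from either new test. So (B1) and (B2) persist if the old counts satisfy $g_a\ge n-2$. This holds for $n\le3$ and for $m\ge6$.

\medskip\noindent\emph{Step 4: $m=5$, $n\ge4$.}
Let $\sigma$ cycle through each parity class in increasing order. Call tests $1,2$ \emph{home} for odd indices and \emph{away} for even ones, and conversely for tests $4,5$. Before Step 2, multiply $d_{ib}$ by $\delta$ whenever $i$ is away for $b$, and let $\delta\to0$.

Equations within a class are only multiplied by $1$ or $\delta^2$, and we divide this factor out. For a mixed pair $\{a,b\}$, the equation in a home test of $a$ becomes
\[
p_{ia}A'_{ab}+p_{i,\sigma a}C'_{\sigma a,b}+y_{ia}z_{ib}=0,
\]
while test $3$ is unchanged. Any four of the five equations can still be solved for the four unknowns of the pair. Home entries no longer occur in mixed pairs.

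Place four groups of entries, from heaviest to lightest.
\begin{enumerate}[label=(\roman*)]
\item Every index has a home entry, with rising weights. The tests alternate along each class, except that its smallest index uses the same test as its largest.
\item Every index $b\le n-2$ has an away entry, with falling weights. The tests alternate along each class.
\item The indices $1,2$ are special and have an entry in test $3$.
\item The indices $n-1,n$ have an entry in their other home test.
\end{enumerate}
The diagonal pivots make $\lambda$ constant on each class. For $\{a,b\}=\{n-1,n\}$, no equation contains an entry, and we take all five as pivots. They equate the two constants, because $x^3_{\sigma a,b}\ne x^3_{\sigma b,a}$ generically. Again there are $2n^2-1$ independent pivots, and Step 2 applies.

Every other mixed pair $a<b$ gives the away entry of $a$ to $b$. A pair $a<b$ within a class gives entry (i) of $b$ to $a$. If the two are neighbors in their cycle, $b$ also receives an entry of $a$. This is entry (i) if their entries (i) lie in different tests, and entry (ii) otherwise. In a class of size two, $b$ receives entry (iii) of $a$ as well. Counting gives
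\[
g_a=3+h_a+\mathbf 1_{a=n-1},
\]
so (B1) follows from \eqref{tour}.

For (B2), suppose that $a$ receives $f_1,f_2$ entries from its two home tests and $f_0$ from the other tests. Then $f_0\le2\le\lceil g_a/2\rceil$, so it suffices to prove $|f_1-f_2|\le f_0+1$. The entries from the other class alternate between the home tests of $a$, and contribute at most $1$ to the imbalance. For the entries from the class of $a$, there are three cases.
\begin{itemize}
\item If $a$ is the smallest index of its class, their imbalance is at most $2$, and $f_0=2$.
\item If $a$ is neither the smallest nor the largest, the home entries alternate, including any received from its predecessor. Their imbalance is at most $1$, and $f_0\ge1$.
\item If $a$ is the largest, its own entries cancel and only its predecessor can add a home entry. The smallest index gives it an away entry, so $f_0\ge1$.
\end{itemize}
This proves (B2) and the lemma.
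\end{proof}

\subsection{The Threshold with All Coefficients Unknown}

At a point of $\mathcal A_m$, hold the data fixed and differentiate the $m$ equations \eqref{lyap} of regime $k$ with respect to $\theta_k$. With $T^i_k=T(K^i_k)$, the derivative is
\[
\mathcal J_k(\dot F,\dot G,\dot\pi)=\Big(\He\big(P^i_k\dot FT^i_k+T_k^{i\top}G_k^\top P^i_k\dot GT^i_k\big)+\sum_{j\ne k}\dot\pi_j(P^i_j-P^i_k)\Big)_{i\le m}.
\]
It has $q+1$ columns and annihilates $(-G_k,E,0)$. Let $\ell$ be the derivative with respect to $\theta_1$ of the $(1,1)$ element of either $K_1^*$ or $K_1^+$.

\begin{lemma}\label{transfer}
Almost everywhere on $\mathcal A_m$, $\rank\mathcal J_k=\min\{ms,q\}$ for all $k$. If $ms<q$, then $(\mathcal J_1,\ell)$ is almost everywhere onto $(\mathcal S^n)^m\times\R$, for both choices of $\ell$.
\end{lemma}
\begin{proof}
Replacing every $A_k$ by $A_k-tI$, $t\ge0$, preserves $\mathcal A_m$. For large $t$ it moves any given segment of systems and gains into $\mathcal A_m$. Hence the interior of $\mathcal A_m$ is connected. The minors in question are analytic there and continuous on $\mathcal A_m$. It therefore suffices to attain each rank at one point, and by relabeling we may take $k=1$.

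Take $G,Z_i,d_i,c$ from Lemma \ref{rank}. Let $\pi_{12}=1$ be the only nonzero transition rate, and set
\begin{equation}\label{special}
\begin{gathered}
F_1=0,\qquad G_1=\varepsilon G,\qquad F_j=-\tfrac12E,\quad G_j=0\quad(j\ge3),\\
B_2=D_2=0,\qquad C_2=\diag(c),\qquad A_2=-\tfrac12(I+C_2^2).
\end{gathered}
\end{equation}
At $\varepsilon=0$ every gain is a stabilizer, and its value is
\begin{equation}\label{values}
P_2=\Gamma\circ\Lambda_2(K_2),\qquad P_1=P_2+\Lambda_1(K_1),\qquad P_j=\Lambda_j(K_j)\quad(j\ge3).
\end{equation}
Fix $\omega\in\R^r$ with $\omega^\top R_2\omega=1$. Use the gains
\[
K_1^i=Z_i+L,\qquad K_2^i=\sqrt{\tau\beta_i}\ \omega d_i^\top .
\]
Here $\beta_i>0$, $L\in\R^{r\times n}$ and $K^i_j$ for $j\ge3$ are free, except that $L=0$ if $n=1$. Then $P_1^i/\tau\to\beta_iV_i$ as $\tau\to\infty$.

Replace $\dot F$ by $\dot F+\frac12\sum_{j\ge3}\dot\pi_jE$. Divide the $\dot G$ columns by $\varepsilon$ and let $\varepsilon\to0$. Next divide the $(\dot F,\dot G)$ columns by $\tau$, let $\tau\to\infty$, and divide block $i$ by $\beta_i$. Finally, rename $\dot A+\dot BL$ and $\dot C+\dot DL$ as $\dot A$ and $\dot C$. Since $G=[C\ 0]$ whenever $L\ne0$, the map $\mathcal J_1$ becomes
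\begin{equation}\label{limit}
\mathcal L(\dot F,\dot G)+\sum_{j\ge2}\dot\pi_jv_j,
\end{equation}
where $v_2=(-\Lambda_1(Z_i+L)/\beta_i)_i$ and $v_j=(\Lambda_j(K^i_j)/\beta_i)_i$ for $j\ge3$.

For each $j$, the matrices $\Lambda_j(K)$ span $\mathcal S^n$, since $\Lambda_j(t\omega x^\top)/t^2$ tends to a positive multiple of $xx^\top$. Varying the $\beta_i$ separates the blocks. Thus the possible vectors $v_2$ span $(\mathcal S^n)^m$; for $n=1$ the $\beta_i$ alone achieve this. Once $v_2$ is fixed, the possible vectors $v_j$ also span this space, independently for each $j\ge3$. So we can choose $v_2,\dots,v_M$ successively to enlarge any given subspace by one dimension at each step, until it is the whole space. Starting from the image of $\mathcal L$ gives rank $\min\{ms,q\}$.

Now follow $\ell$ through these operations. Write $G=[C\ D]$ and $T_0=T(-R_1^{-1}S_1)$. By \eqref{imp}, its limit as $\varepsilon\to0$ is the $(1,1)$ element of
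\[
-R_1^{-1}\big(\dot B^\top P+\dot D^\top PGT_0+D^\top P\dot GT_0\big),\qquad P=P^*_1\ \text{ or }\ P=P_1^1 .
\]
The variation of $P$ does not contribute, because $B_1=0$ and $G_1=O(\varepsilon)$. Moreover, $P_1^*$ does not depend on the gains, and $P^1_1/(\tau\beta_1)\to V_1$. After rescaling this row, we obtain a nonzero functional $\ell_0(\dot F,\dot G)$ that does not depend on the free choices. The final renaming does not affect it, since $D=0$ whenever $L\neq0$.

If $ms<q$, then
\[
\dim\mathcal L(\ker\ell_0)+M-1\ \ge\ \rank\mathcal L+M-2\ \ge\ ms .
\]
Starting from $\mathcal L(\ker\ell_0)$, we can therefore choose the $v_j$ so that \eqref{limit} is onto even when restricted to $\ell_0=0$. This proves the second claim.
\end{proof}

\begin{lemma}\label{all}
For almost every $\theta$ with a stabilizer, the following holds. If $\theta'$ satisfies \eqref{lyap} at $(K,P^\theta(K))$ for every stabilizer $K$ of $\theta$, then $\theta'$ is equivalent to $\theta$.
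\end{lemma}
\begin{proof}
It is enough to treat regime $1$. The difference $\mathcal H_1^{\theta'}-\mathcal H_1^\theta$ belongs to the finite-dimensional space of maps
\[
\Delta(P)=\Phi(P_1)+E^\top\Big(b_2(P_2-P_1)+\sum_{j\ge3}b_jP_j\Big)E,
\]
where $\Phi:\mathcal S^n\to\mathcal S^{n+r}$ is linear and $b_j\in\R$. It satisfies
\begin{equation}\label{ident}
T(K_1)^\top\Delta(P^\theta(K))\,T(K_1)=0
\end{equation}
on an open set of gains, and hence as a rational identity in $K$.

For the system \eqref{special} with $\varepsilon=0$ and $c=0$, this identity forces $\Delta=0$. Indeed, take $K_2=t\omega x^\top$ in \eqref{values} and let $t\to\infty$. We get $T(K_1)^\top\Phi(xx^\top)T(K_1)=0$ for all $x$ and $K_1$, so $\Phi=0$. Then $b_2\Lambda_1(K_1)=\sum_{j\ge3}b_j\Lambda_j(K_j)$ for all $K$, so all $b_j$ vanish.

Finitely many gains already force $\Delta=0$ for this system. A corresponding maximal minor of \eqref{ident} is thus a nonzero rational function of $\theta$, and the claim follows.
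\end{proof}

\begin{theorem}\label{main}
Let $n,r,m\ge1$ and $M\ge2$, fix positive definite weights, and put
\[
\mu=\frac{2n(n+r)+M-2}{n(n+1)/2}.
\]
For almost every $(\theta,K^1,\dots,K^m)\in\mathcal A_m$, the following statements hold.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $m<\mu$, the consistent systems have a continuum of optimal gains and a continuum of improved gains.
\item If $m\ge\mu$, the consistent systems form finitely many equivalence classes.
\item If $m\ge\mu+1$, they form one class. The data then determine the optimal gain, and the value and Q-matrices of every stabilizer.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Vary only $\theta_1$. Map it to the residuals of its $m$ equations \eqref{lyap}, together with the $(1,1)$ element of $K_1^*$. By Lemma \ref{transfer}, this map is a submersion at the true system. So that element takes every value in an interval while the residuals stay zero. The same argument applies to $K_1^+$.

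(b) The transformations of Lemma \ref{gauge} with the plus sign preserve the data. They identify $\mathcal A_m$ diffeomorphically with $\mathcal A_m^0\times\R^M$, where $\mathcal A_m^0$ is defined by $\tr C_k=0$ for all $k$. Consider the rational map
\[
\Psi(\theta,K^1,\dots,K^m)=(K^i,P^\theta(K^i))_{i\le m}
\]
on the semialgebraic set $\mathcal A_m^0$. Differentiating \eqref{lyap} shows that a vector in $\ker d\Psi$ fixes the gains and satisfies $\mathcal J_k\dot\theta_k=0$ for all $k$. When $\rank\mathcal J_k=q$, the kernel of $\mathcal J_k$ is spanned by $(-G_k,E,0)$, which is transverse to $\tr C_k=0$. By Lemma \ref{transfer}, $\Psi$ is therefore an immersion outside a semialgebraic set $\mathcal Z$ of lower dimension.

Outside $\mathcal Z$, the fibers of $\Psi$ are discrete and semialgebraic, hence finite. It follows that $\Psi^{-1}(\Psi(\mathcal Z))$ also has lower dimension. Every point outside this null set has a finite fiber.

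(c) By (b), the first $m-1$ evaluations leave finitely many classes. Take a representative $\theta'$ of any class other than that of $\theta$. By Lemma \ref{all}, its residual in \eqref{lyap} at $(K,P^\theta(K))$ is a nonzero rational function of $K$. Almost every $K^m$ therefore excludes all these classes. Fubini's theorem completes the proof.
\end{proof}

\subsection{The Threshold with Known Diffusion Coefficients}

Now let $G_1,\dots,G_M$ be arbitrary, fixed and known. This includes Markov jump linear systems without Brownian noise. The equations \eqref{lyap} are linear in the remaining unknowns, which suggests the following procedure.

\begin{algorithm}[H]
\caption{Optimal gain from on-policy evaluations}\label{alg}
\begin{algorithmic}[1]
\State Put $m=\lceil(n(n+r)+M-1)/s\rceil$.
\State Draw $K^1,\dots,K^m$ independently from a density on an open set of stabilizers.
\State Obtain $P^i_k$ from the costs at the initial states $e_a$ and $e_a+e_b$, $a<b$.
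\State For each $k$, solve the linear equations \eqref{lyap}, $i=1,\dots,m$, for $F_k$ and $(\pi_{kj})_{j\ne k}$.
\State Return the optimal gain of the resulting system.
\end{algorithmic}
\end{algorithm}

The rank lemma needed here is simpler. It is related to the results of Ellia and Hirschowitz \cite{EH} on general matrices of linear forms, and the balanced orders in its proof are versions of Kotzig arrays.

\begin{lemma}\label{rank0}
Let $\Gamma_{ab}=1/(a+b)$. For suitable $Z_i$ and $d_i$, the map $\dot F\mapsto(\He(V_i\dot FT_i))_{i\le m}$ has rank $\min\{ms,n(n+r)\}$.
\end{lemma}
\begin{proof}
The Cauchy matrix $\Gamma$ is positive definite, so the case $m=1$ is clear. For $m\ge2$, take permutations $\rho_i$ of $\{1,\dots,n\}$ and put $d_{ia}=t^{\rho_i(a)}$. Triangular factorization of $\Gamma$ in the order $\rho_i$ gives $V_i=U^\top\Sigma U$. Here $U\to I$ as $t\to\infty$, and $\Sigma$ is diagonal with $\Sigma_{aa}$ a positive multiple of $t^{2\rho_i(a)}$. We have
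\[
U^{-\top}\He(V_iY)U^{-1}=\He(\Sigma UYU^{-1}).
\]
After row scaling, the equations therefore tend to
\[
\dot A_{ab}+\dot B_az_{ib}=0\qquad\text{whenever }\rho_i(b)\le\rho_i(a).
\]
Suppose every pair of indices is ordered both ways. Then each $\dot A_{ab}$ occurs and can be eliminated. For generic $z_{ib}$, the equations on row $a$ of $\dot F$ have rank $\min\{\sum_i\rho_i(a),\,n+r\}$. It remains to make these sums differ by at most one.

For even $m$, use the natural and the reversed order equally often. For odd $m$, use $(m-3)/2$ such couples and three more orders. The first is the natural order. The other two are reversed within each parity class; one puts the odd class above the even class, and the other does the opposite. Among these three orders, the winner of each pair is higher twice and the loser once. So $\sum_i\rho_i(a)-h_a$ is constant, and \eqref{tour} finishes the proof.
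\end{proof}

\begin{theorem}\label{known}
In the setting of Theorem \ref{main}, restrict all systems to fixed $G_1,\dots,G_M$, and put $\mu_0=(n(n+r)+M-1)/s$. The following holds for almost every choice of drifts, generator and $m$ stabilizers. If $m<\mu_0$, the consistent systems have a continuum of optimal gains and of improved gains. If $m\ge\mu_0$, the consistent system is unique. In particular, for almost every such system, Algorithm \ref{alg} returns $K^*$ with probability one.
\end{theorem}
\begin{proof}
Repeat the proof of Lemma \ref{transfer} without the $\dot G$ columns. In \eqref{special}, set all diffusion coefficients to zero and take $A_2=-\diag(1,\dots,n)$. Then \eqref{values} holds with $\Gamma_{ab}=1/(a+b)$. Using Lemma \ref{rank0}, we obtain a point where $\mathcal J_1$ is injective if $m\ge\mu_0$, and a point where $(\mathcal J_1,\ell)$ is onto if $m<\mu_0$.

These properties persist when the zero diffusion coefficients are replaced by $\varepsilon G_k$, for small $\varepsilon>0$. The time change
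\[
(F_k,\varepsilon G_k,\Pi)\mapsto(F_k/\varepsilon^2,\,G_k,\,\Pi/\varepsilon^2)
\]
multiplies all values by $\varepsilon^2$ and preserves the stabilizers, $K^*$ and $K^+$. So the properties hold at a point with the prescribed $G_k$. As before, they then hold almost everywhere, and in every regime. Injectivity gives uniqueness because the equations are linear. Surjectivity gives the continua as in Theorem \ref{main}(a).
\end{proof}

\subsection{Gains Chosen by the Learner}

The preceding lower bounds concern generic gains. The next ones allow any choice. Part (a) shows in particular that there is no system for which one evaluation determines the improved gain.

\begin{theorem}\label{chosen}
{\rm(a)} Let $1\le m<1+2r/(n+1)$. At every point of $\mathcal A_m$, some consistent system has a different optimal gain, and some has a different improved gain. Both can be chosen with the true diffusion coefficients and generator.

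{\rm(b)} Let $m<\mu$. No deterministic rule that chooses each stabilizer from the earlier data determines, in $m$ evaluations, the equivalence class of every system in a nonempty open set.
\end{theorem}
\begin{proof}
(a) The map $\dot F\mapsto(\He(P_1^i\dot FT_1^i))_i$ has rank at most $ms<s+nr$. Its restriction to $\dot B=0$ has rank at least $s$. Hence its kernel contains some $\dot F$ with $\dot B\ne0$. Replacing $F_1$ by $F_1+t\dot F$ gives a consistent system for every real $t$. By \eqref{imp}, its improved gain varies with $t$.

Suppose that all these systems have the same optimal gain $K$. Let $P(t)$ be the optimal value matrix in regime $1$, so that $0<P(t)\le P_1^1$. Multiply its equation \eqref{lyap} by $P(t)^{-1}$, take the trace, and discard nonnegative terms. This gives
\[
2\tr\big((F_1+t\dot F)T(K_1)\big)+n\pi_{11}+\tr\big(P(t)^{-1}\Lambda_1(K_1)\big)\le0 .
\]
The first term is affine in $t$ and bounded above on $\R$, so it is constant. Since $\Lambda_1(K_1)>0$, it follows that $P(t)^{-1}$ is bounded. By \eqref{imp},
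\[
(B_1+t\dot B)^\top=-\big(R_1K_1+S_1+D_1^\top P(t)(C_1+D_1K_1)\big)P(t)^{-1}
\]
is bounded as well. This contradicts $\dot B\ne0$.

(b) Start from a ball of systems, which has dimension $M(q+1)$. Once the earlier answers are fixed, the next answer is a semialgebraic map into $\R^{Ms}$. Some fiber of this map has dimension at most $Ms$ below that of its domain. Hence some sequence of $m$ answers is shared by a set of dimension at least $M(q+1-ms)>M$. By Lemma \ref{gauge}, an equivalence class has dimension $M$.
\end{proof}

\section{Numerical Example}\label{s4}

The following example can be checked by hand. Take $n=r=1$, $M=2$, $N_k=R_k=1$, $S_k=0$, and diffusion coefficients known to be zero. Then $\mu_0=3$. Let
\[
(A_1,B_1,\pi_{12})=(-1,1,2),\qquad (A_2,B_2,\pi_{21})=(\tfrac12,\tfrac12,2).
\]
The gains $(0,-1)$, $(-1,0)$ and $(-1,-2)$ have values $(\frac32,\frac52)$, $(2,5)$ and $(\frac87,\frac{17}7)$. The equations in line 4 of Algorithm \ref{alg} are
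\[
\begin{aligned}
3A_1+\pi_{12}&=-1, &\qquad 5A_2-5B_2-\pi_{21}&=-2,\\
4A_1-4B_1+3\pi_{12}&=-2, & 10A_2-3\pi_{21}&=-1,\\
16A_1-16B_1+9\pi_{12}&=-14, & 34A_2-68B_2-9\pi_{21}&=-35 .
\end{aligned}
\]
Their only solution is the true system, for which $P^*=(1,2)$ and $K^*=(-1,-1)$. If the third evaluation is omitted, then $(A_1,B_1,\pi_{12})=(-\frac13,\frac16,0)$ is also consistent. Its optimal gain in regime $1$ is $2-\sqrt5\approx-0.236$.

\section{Conclusion}\label{s5}

For generic systems and gains, exact whole-horizon costs determine the optimal gain after $\lceil\mu\rceil+1$ evaluations. With fewer than $\mu$, they do not determine even one policy improvement. For known diffusion coefficients, the exact generic number is $\lceil\mu_0\rceil$.

Several questions remain. With unknown diffusion, we have not decided whether the finitely many classes left at $m=\lceil\mu\rceil$ reduce to one, and we give no efficient method for solving the quadratic equations. For a learner who chooses the gains adaptively and wants only $K^*$, there is a gap between $1+2r/(n+1)$ and $\mu$. Finally, our rank arguments give no bound on the sensitivity to errors in the measured costs.

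\end{document}
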